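# On the Critical Stepsize of Q-Learning for Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Q-learning with a constant stepsize $\gamma\in(0,1)$ in finite stochastic shortest path problems. We assume that some policy is proper, that improper policies have infinite cost, and that the one-stage costs, which may have either sign, have exponential moments. For updates sampled independently over time, we prove that there is a sharp threshold $\gamma_c\in(0,1]$. Below it the iterates converge in distribution, with a bias that is monotone in $\gamma$, and above it they diverge linearly. We show that $\gamma_c\ge\min\{1,I/\log A\}$, where $A$ bounds the number of controls per state and $I>0$ is a large-deviation margin of the costs. This bound is asymptotically exact in the worst case as $A\to\infty$.

We also treat learning along one trajectory, in problems without self-transitions, under any adaptive rule that takes the greedy control with probability at least $b$. If $\gamma\log(1/b)<(1-\gamma)I$, the iterates stay above $-O(\log t)$, and they are bounded in mean if exploration is persistent. This condition is asymptotically exact in the worst case as $b\to0$. It admits every stepsize when $b=1$. In contrast, for each $\epsilon>0$ and each stepsize, $\epsilon$-greedy Q-learning diverges on some two-state problem.

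## 1 Introduction

In a stochastic shortest path (SSP) problem, a controller steers a finite Markov chain toward a cost-free absorbing goal and pays undiscounted costs on the way. A policy is *proper* if it reaches the goal with probability one (w.p.1) from every state, and *improper* if it does not. We work with the model of Bertsekas and Tsitsiklis [BT91].

**Assumption 1.1.** *Among the stationary deterministic policies,*

*(i) some policy is proper, and*

*(ii) each improper policy has total cost $+\infty$ from some state.*

Q-learning [Wat89] estimates the optimal Q-factors $Q^*$ from sampled transitions. Yu and Bertsekas [YB13] proved that with Robbins–Monro stepsizes its iterates are bounded w.p.1 in every such problem, whatever the order of the updates. Combined with a theorem of Tsitsiklis [Tsi94], this gives convergence to $Q^*$. Their proof compares an iterate with the cost of a policy in a time-varying problem built from the samples. Diminishing stepsizes bring that problem arbitrarily close to the true one.

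In practice the stepsize is often held constant. The time-varying problem then keeps fluctuating, and the minimization in the update exploits the fluctuations. In discounted problems this causes a well-known optimistic bias [TS93, Has10], which the discount keeps finite. In an SSP problem the bias can accumulate forever around a cycle.

For example, take one state with a stopping control and two self-loops whose costs are normal with mean $0.1$ and variance $1$. Synchronous Q-learning converges in distribution with stepsize $0.06$ and diverges with stepsize $0.07$ (Section 4.1). We show that this behavior is an instance of a general law.

1. **There is one critical stepsize.** Under independent sampling, every problem has a threshold $\gamma_c\in(0,1]$ that separates convergence in distribution from linear divergence. No interval of intermediate behavior exists.

2. **Its worst-case size does not depend on the number of states.** Every stepsize below $I/\log A$ is stable, where $I$ is the margin defined in Section 2.1. The constant 1 in this bound cannot be increased.

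3. **Along a trajectory, the departure from greedy control takes the place of the number of controls.** Without self-transitions, the condition $\gamma\log(1/b)<(1-\gamma)I$ limits any decline of the iterates to a logarithmic one, with no mixing or coverage assumption. It holds at every stepsize for greedy Q-learning and for SARSA. Any fixed amount of $\epsilon$-greedy exploration can make Q-learning diverge.

We assume exponential moments and no communication delays. We make no claim at $\gamma=\gamma_c$. For trajectories we prove a sufficient condition and its asymptotic sharpness, but not the existence of a single threshold for each problem.

Section 2 gives the definitions and discusses earlier work. Section 3 states the theorems and proves their general parts; the main step is a strict comparison of two stepsizes in Section 3.4. Section 4 contains the examples that establish sharpness.

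## 2 Preliminaries

### 2.1 Notation and Definitions

The states are $S=\{1,\dots,n\}$ and the goal $0$. State $i\in S$ has a set $U(i)$ of at most $A$ controls, where $A\ge2$, and $U(0)=\{0\}$. Let $R$ be the set of pairs $x=(i,u)$ with $i\in S$ and $u\in U(i)$.

A *sample* for $x$ consists of a successor $j$, with law $p_x$, and a cost $\hat g$, with mean $g(x)$. The two may be dependent. We write $\mathrm E_x$ for expectation over the sample. Throughout, we assume that $\mathrm E_x e^{\lambda_0|\hat g|}<\infty$ for some $\lambda_0>0$ and all $x$.

A Q-factor vector is an element $Q\in\mathbb R^R$, extended by $Q(0,0)=0$. We write $\min Q$ and $\max Q$ for its extreme entries over $R$, $\operatorname{sp}(Q)$ for their difference, and $\|Q\|$ for the sup-norm. A scalar used as a vector denotes the constant vector.

Under Assumption 1.1, the optimal cost $J^*$ is finite, solves Bellman's equation, and is attained by a proper stationary deterministic policy [BT91]. The vector $Q^*(x)=g(x)+\sum_jp_x(j)J^*(j)$ is a fixed point of

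$$(FQ)(x)=g(x)+\sum_jp_x(j)\min_{v\in U(j)}Q(j,v).$$

For $\lambda>0$ and a function $h$ on the states with $h(0)=0$, define

$$H(\lambda,h)=\min_{x=(i,u)\in R}\Big\{-\log \mathrm E_x\,e^{-\lambda(\hat g+h(j)-h(i))}\Big\},\qquad I=\sup_{\lambda,h}H(\lambda,h).\tag{2.1}$$

We call $I$ the *margin* of the problem. It measures how unlikely long cheap trajectories are. By Chernoff's bound, under any policy, the probability of surviving $k$ stages with nonpositive total cost is $O(e^{-kH(\lambda,h)})$.

**Lemma 2.1.** *Under Assumption 1.1, for all small $\eta>0$ there is a function $h_\eta$ with $h_\eta(0)=0$ and*

$$g(x)+\sum_jp_x(j)h_\eta(j)-h_\eta(i)\ge\eta,\qquad x=(i,u)\in R,\tag{2.2}$$

*such that $h_\eta\to J^*$ as $\eta\to0$. Moreover, $H(\lambda,h_\eta)>0$ for small $\lambda$, so $I>0$. Conversely, $I>0$ implies Assumption 1.1(ii).*

*Proof.* Let $E\subset S$ be a recurrent class of a stationary deterministic policy. Replace the policy outside $E$ by a proper one. The only recurrent classes are now $E$ and $\{0\}$. If the average cost on $E$ were nonpositive, all finite-stage costs would be bounded above, contrary to Assumption 1.1(ii). So the finitely many averages of this kind are positive.

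For $\eta$ below all of them, the problem with costs $g-\eta$ satisfies Assumption 1.1. Let $h_\eta$ be its optimal cost. Bellman's equation gives (2.2). As a minimum over finitely many proper policies, $h_\eta$ is continuous in $\eta$. Differentiation at $\lambda=0$ gives $H(\lambda,h_\eta)>0$ for small $\lambda$.

If $H(\lambda,h)>0$, Jensen's inequality gives (2.2) for $h$, with $\eta=H(\lambda,h)/\lambda$. Every recurrent class in $S$ then has positive average cost. □

### 2.2 Q-Learning with a Constant Stepsize

Fix $\gamma\in(0,1)$ and a deterministic $Q_0$. At time $t$, a set $Y_t\subset R$ is updated from samples $(j_t^x,\hat g_t^x)$:

$$Q_{t+1}(x)=(1-\gamma)Q_t(x)+\gamma\Big(\hat g_t^x+\min_{v}Q_t(j_t^x,v)\Big),\qquad x\in Y_t.\tag{2.3}$$

The other entries are unchanged. We write this as $Q_{t+1}=\Phi_t(Q_t)$, and we put $\Phi_{s,t}=\Phi_{t-1}\circ\dots\circ\Phi_s$. These maps are monotone, nonexpansive in the sup-norm, and componentwise concave.

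We consider two ways of generating the updates.

**Assumption 2.1 (Independent sampling).** *The collections $\big(Y_t,(j_t^x,\hat g_t^x)_{x\in R}\big)$, $t\ge0$, are i.i.d. For each $x$, $(j_t^x,\hat g_t^x)$ is a sample for $x$ and is independent of the event $\{x\in Y_t\}$. This event has probability $r(x)>0$.*

This covers synchronous updating, and also the updating of one randomly drawn pair at a time.

**Assumption 2.2 (Trajectory sampling with parameter $b\in(0,1]$).** *Here $Y_t=\{x_t\}$, and given the past, $(j_t,\hat g_t)$ is a sample for $x_t$. Let $v_t$ attain the minimum in (2.3), with a fixed rule for ties.*

*If $j_t\ne0$, then $x_{t+1}=(j_t,u_{t+1})$. The control $u_{t+1}$ may be chosen by any history-dependent rule that gives $u_{t+1}=v_t$ conditional probability at least $b$. If $j_t=0$, a new episode starts at an arbitrarily chosen pair.*

A problem has *no self-transitions* if $p_{(i,u)}(i)=0$ for all $(i,u)\in R$. In that case $\epsilon$-greedy exploration with $\epsilon<1$ satisfies Assumption 2.2 with $b=1-\epsilon$. Boltzmann exploration satisfies it with $b=1/A$.

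By *SARSA* we mean the following variant. The control $v_t$ is chosen by any history-dependent rule, $Q_t(j_t,v_t)$ replaces the minimum in (2.3), and $u_{t+1}=v_t$ whenever $j_t\ne0$.

### 2.3 Earlier Results

With a discount factor, constant-stepsize Q-learning has an extensive theory. It includes error bounds [BS12, Pen26], convergence in distribution [APPB20], and small-stepsize limits of the stationary law and its bias [ZHCX24, ZX26]. The discount provides stability in that setting.

The criterion of Borkar and Meyn [BM00] covers small constant stepsizes when the mean dynamics, rescaled at infinity, are stable. It does not apply when an improper policy exists, because the zero-cost version of $F$ then has nonzero fixed points. The convergence theorem for nonexpansive maps in [BC24] and the recent undiscounted results [CB26, YH26] use diminishing stepsizes. We know of no earlier threshold theorem for constant stepsizes under Assumption 1.1.

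Several of our arguments have precedents.

- The drift criterion of Section 3.2 is analogous to the saturation rule for queues [BF95].
- Section 3.3 adapts the first-moment bound for branching random walks [Big77].
- Section 3.4 unrolls the iterates backward in time, as in Watkins's action replay process [Wat89] and in [YB13, Lemma 3.3]. Its conclusion resembles the strict inequality of van den Berg and Kesten for first-passage percolation [BK93].
- Section 3.6 uses cancellation along a trajectory, which appears with a quadratic potential in [SW96]. A stabilizing effect of nearly greedy exploration was found in [Mey24] for discounted Q-learning with linear approximation.

Besides [BT91], we use two results of Kingman.

**(K1)** [Kin68] Let $d_{s,t}$ be a function of terms $s,\dots,t-1$ of an i.i.d. sequence, where the function depends only on $t-s$. Suppose that $d_{0,t}\ge d_{0,s}+d_{s,t}$ and $\sup_{t\ge1}\mathrm E|d_{0,t}|/t<\infty$. Then $d_{0,t}/t$ converges to a constant, w.p.1 and in mean.

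**(K2)** [Kin62] Let $S_k$ be a random walk with $S_0=0$ whose increments have mean $m>0$ and variance $\sigma^2$. Then $\mathrm E\sup_k(-S_k)\le\sigma^2/(2m)$.

## 3 Main Results

**Theorem 3.1.** *Under Assumptions 1.1 and 2.1, there is a number $\gamma_c\in(0,1]$, depending on the problem and the sampling law, with the following properties.*

*(a) If $\gamma<\gamma_c$, the chain $\{Q_t\}$ has a unique invariant law $\pi_\gamma$. This law has finite mean. For every $Q_0$, the law of $Q_t$ converges to $\pi_\gamma$ in the Wasserstein-1 distance.*

*(b) If $\gamma_c<\gamma<1$, there is a constant $\chi_\gamma<0$ such that $\min Q_t/t\to\chi_\gamma$ w.p.1, for every $Q_0$.*

*(c) If $\gamma'<\gamma<\gamma_c$, then $\int f\,d\pi_\gamma\le\int f\,d\pi_{\gamma'}$ for every nondecreasing, concave, Lipschitz function $f$. As $\gamma\downarrow0$, the mean of $\pi_\gamma$ converges monotonically to $Q^*$ from below.*

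**Theorem 3.2.** *(a) Under Assumptions 1.1 and 2.1,*

$$\gamma_c\ge\min\{1,\ I/\log A\}.$$

*If $\gamma\log A<H(\lambda,h)$, then $\pi_\gamma\{Q(i,u)\le h(i)-y\}\le e^{-\lambda y/\gamma}$ for all $(i,u)\in R$ and $y\ge0$.*

*(b) Let $I_0>0$ and $\alpha>1$. For all large $A$, there is a one-state problem satisfying Assumption 1.1, with $A$ controls and $I\ge I_0$, for which $\gamma_c\le\alpha I_0/\log A$ under synchronous sampling.*

**Theorem 3.3.** *Let Assumptions 1.1 and 2.2 hold, let the problem have no self-transitions, and suppose that*

$$\gamma\log(1/b)<(1-\gamma)I.\tag{3.1}$$

*(a) There is a constant $C$ such that, w.p.1, $\min Q_t\ge-C\log t$ for all large $t$. For SARSA this holds at every $\gamma\in(0,1)$.*

*(b) Suppose also that at every step each control has conditional probability at least some $\epsilon_0>0$, and that episodes start from a fixed distribution from which every state can be reached. Then the Q-learning iterates satisfy $\sup_t\mathrm E\|Q_t\|<\infty$.*

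**Theorem 3.4.** *In each of the following cases there is a two-state problem without self-transitions, satisfying Assumption 1.1, on which $\limsup_t\min Q_t/t<0$ w.p.1.*

*(a) Exploration is $\epsilon$-greedy, with $\epsilon\in(0,1]$ and $\gamma\in(0,1)$ arbitrary.*

*(b) $I_0>0$ and $\alpha>1$ are given, $b$ is sufficiently small, $\gamma=\alpha I_0/\log(1/b)$, and the controls follow a suitable rule satisfying Assumption 2.2. In this case the problem has margin $I\ge I_0$.*

In Section 3.2 we show that the sign of a certain drift decides between convergence and divergence. Section 3.3 shows that the drift is positive for small stepsizes. Section 3.4 shows that once it is nonpositive, any increase of the stepsize makes it strictly negative. We assemble these facts in Section 3.5 and prove Theorem 3.3 in Section 3.6. Theorems 3.2(b) and 3.4 are proved in Section 4.

Assumption 1.1 is in force throughout Section 3, and Assumption 2.1 is in force in Sections 3.2–3.5.

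### 3.1 Boundedness from Above

We first define restricted iterations. For nonempty $K\subset R$ and $z\in(-\infty,\infty]$, let $\Phi_t^{K,z}$ be the update (2.3) on $(-\infty,\infty]^K$ in which every Q-factor outside $K$ is read as $z$. This includes the Q-factor of the goal, so $\Phi_t=\Phi_t^{R,0}$. These maps are monotone in $(Q,z)$ and satisfy

$$\Phi_t^{K,z+a}(Q+a)=\Phi_t^{K,z}(Q)+a,\qquad a\in\mathbb R.\tag{3.2}$$

Since $\gamma<1$, an infinite entry remains infinite.

Draw an arc from $x$ to $(j,v)$ whenever $p_x(j)>0$. A nonempty set $K\subset R$ is *closed* if every possible successor of a pair in $K$ has a pair in $K$. In particular, the goal is not such a successor. An *end component* is a closed set that is strongly connected by its own arcs.

Every closed $K$ contains an end component $B$ with no arc from $B$ to $K\setminus B$: take a terminal strongly connected component. For an end component $C$, the map $\Phi_t^{C,\infty}$ preserves finiteness. We call it the *iteration on $C$*.

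Call a time interval *complete* if it splits into $|R|$ subintervals, in each of which every transition $(x,j)$ with $p_x(j)>0$ is used in an update. Put

$$\beta=\min\{\gamma,1-\gamma\},\qquad\Gamma_{s,t}=\gamma\sum_{s\le k<t}\max_{x\in Y_k}|\hat g_k^x|,$$

where a maximum over the empty set is zero.

**Lemma 3.1.** *Consider any sequence of updates (2.3). Let $\iota=1$ if $[s,s+\ell)$ is complete, and $\iota=0$ otherwise. Then*

$$(\max Q_{s+\ell})^+\le(1-\iota\beta^\ell)(\max Q_s)^++\Gamma_{s,s+\ell}.\tag{3.3}$$

*For the iteration on an end component,*

$$\operatorname{sp}(Q_{s+\ell})\le(1-\iota\beta^\ell)\operatorname{sp}(Q_s)+2\Gamma_{s,s+\ell}.\tag{3.4}$$

*Proof.* Setting all costs in the interval to zero changes $Q_{s+\ell}$ by at most $\Gamma_{s,s+\ell}$. So we consider zero costs, for which the maps are positively homogeneous.

For (3.3), start from the vector that equals 1 on $R$ and 0 at the goal. For (3.4), start from the vector that equals 0 at one minimizer of $Q_s$ and 1 elsewhere. Call one minus an entry its *deficit*. An update replaces the deficit of $x$ by $1-\gamma$ times itself plus $\gamma$ times the largest deficit at the sampled successor. Hence positive deficits stay positive, and after $k$ steps each of them is at least $\beta^k$.

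From every pair, a path of arcs leads to the initial positive deficit. This follows from Assumption 1.1(i) in the first case and from strong connectivity in the second. Each subinterval of a complete interval therefore creates a new positive deficit, until all deficits are positive. The final entries lie in $[0,1-\iota\beta^\ell]$. Monotonicity, homogeneity and (3.2) give both inequalities. □

Under Assumption 2.1, an interval of a suitable fixed length is complete with positive probability, independently of the past. Thus $\sup_t\mathrm E(\max Q_t)^+<\infty$. Likewise, for the iteration on an end component,

$$\sup_t\mathrm E\operatorname{sp}(Q_t)<\infty.\tag{3.5}$$

### 3.2 A Criterion for Boundedness from Below

#### 3.2.1 The drift

When the Q-factors are very negative, the goal looks very expensive. This suggests giving it the value $+\infty$. Define

$$d^K_{s,t}=\min_{x\in K}\Phi^{K,\infty}_{s,t}(0)(x).$$

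Monotonicity and (3.2) give $d^K_{0,t}\ge d^K_{0,s}+d^K_{s,t}$. Also $d^K_{s,t}\ge-\Gamma_{s,t}$, and $d^K_{s,t}\le d^{K'}_{s,t}$ when $K'\subset K$.

If $K$ contains an end component, then $|d^K_{s,t}|\le\Gamma_{s,t}$. By (K1), $d^K_{0,t}/t$ converges to a finite constant $\chi(K)$, which we call the *drift* of $K$.

If $K$ contains no end component, then w.p.1 $d^K_{0,t}=\infty$ eventually. Indeed, every possible transition is used infinitely often, so the entries that stay finite forever would form a closed set. In this case, and for $K=\emptyset$, we put $\chi(K)=\infty$.

In both cases $\mathrm E\,d^K_{0,t}/t\to\chi(K)$. We write $\chi_\gamma(K)$ when the stepsize matters, and $\chi_\gamma=\chi_\gamma(R)$. For the iteration on an end component $C$, (3.5) shows that both $\mathrm E\,Q_t(x)/t$ and $\mathrm E\max Q_t/t$ converge to $\chi(C)$.

**Lemma 3.2.** *Let $Q_t\in(-\infty,\infty]^K$ satisfy $Q_{t+1}\ge\Phi_t^{K,z_t}(Q_t)$. Suppose that the $z_t$ are real random variables with $\liminf z_t/t\ge a$ w.p.1, where $a\in\mathbb R$. Then, w.p.1,*

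$$\liminf_t\ \min Q_t/t\ge\min\{a,\chi(K)\}.$$

*Proof.* For $L\ge1$ and $M\ge0$, consider the i.i.d. variables

$$\zeta_k=\min\Phi^{K,M}_{kL,(k+1)L}(0).$$

We have $-\Gamma_{0,L}\le\zeta_0\le M+\Gamma_{0,L}$, and $\zeta_0\uparrow d^K_{0,L}$ as $M\to\infty$. Thus, for any $a'<\chi(K)$, we can choose $L$ and then $M$ so that $\mathrm E\zeta_0>a'L$.

Let $m_k=\min Q_{kL}$, and let $\bar z_k$ be the least $z_t$ for $kL\le t<(k+1)L$. Monotonicity and (3.2) give

$$m_{k+1}\ge\min\{m_k,\bar z_k-M\}+\zeta_k.\tag{3.6}$$

With $S_k=\sum_{l<k}\zeta_l$, it follows that

$$m_k\ge\min\Big\{m_0+S_k,\ \min_{l<k}(\bar z_l-M+S_k-S_l)\Big\}.$$

Take $a'<\min\{a,\chi(K)\}$. Then $\bar z_l-a'Ll$ is bounded below w.p.1, and $\max_{l\le k}|S_l-l\,\mathrm E\zeta_0|=o(k)$. Hence $m_k\ge a'Lk-o(k)$.

Within the $k$th block, $\min Q_t\ge\min\{m_k,\bar z_k\}-\Gamma_{kL,(k+1)L}$, and the last term is $o(k)$. Letting $a'$ increase proves the lemma. □

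#### 3.2.2 Reduction to end components

**Lemma 3.3.** *The drift $\chi(K)$ is the minimum of $\chi(C)$ over the end components $C\subset K$. If $K$ has at most one pair at each state, then $\chi(K)>0$.*

*Proof.* We already know that $\chi(K)\le\chi(C)$. We prove the reverse inequality by induction on $|K|$. We may assume that $K$ contains an end component.

Suppose that $K$ is not closed. Then some $x\in K$ has a possible successor with no pair in $K$. Its entry becomes infinite at a finite random time $\tau$, and afterwards

$$d^K_{0,t}\ge d^K_{0,\tau}+d^{K\setminus\{x\}}_{\tau,t}.$$

So $\chi(K)\ge\chi(K\setminus\{x\})$.

Suppose that $K$ is closed. Choose an end component $B\subset K$ with no arc to $K\setminus B$. If $B=K$, we are done. Otherwise, the entries in $B$ follow the iteration on $B$. Apply Lemma 3.2 to $K\setminus B$ with $z_t=d^B_{0,t}$. It gives $\chi(K)\ge\min\{\chi(B),\chi(K\setminus B)\}$, which completes the induction.

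For the second assertion, let $C$ be an end component with one pair at each of its states. It is a recurrent class of a deterministic policy; let $m$ be its invariant distribution. For the iteration on $C$, the quantity $\sum_x\frac{m(x)}{r(x)}\mathrm E\,Q_t(x)$ increases at each step by $\gamma\sum_xm(x)g(x)$. This is positive by (2.2), so $\chi(C)>0$. □

#### 3.2.3 The sign of the drift

**Proposition 3.1.** *If $\chi_\gamma<0$, then $\min Q_t/t\to\chi_\gamma$ w.p.1. If $\chi_\gamma>0$, the conclusions of Theorem 3.1(a) hold.*

*Proof.* We have $\min Q_t\le\|Q_0\|+d^R_{0,t}$. Together with Lemma 3.2 for $z_t=0$, this proves the first assertion.

Let $\chi_\gamma>0$. In the proof of Lemma 3.2, take $K=R$ and choose $L,M$ so that $\bar\zeta=\mathrm E\zeta_0>0$. Start from the constant vector $-a$, where $a\ge0$. By (3.6), the variables $D_k=(-M-m_k)^+$ satisfy $D_{k+1}\le(D_k-\zeta_k)^+$. Therefore

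$$D_k\le(a-S_k)^++\max_{l\le k}(S_l-S_k).$$

The second term has bounded mean by (K2). If $k\ge1$ and $a\le k\bar\zeta/2$, the first term has mean at most $\operatorname{Var}(\zeta_0)/(2\bar\zeta)$. This follows from the inequality $(y-c)^+\le y^2/(4c)$, with $y=k\bar\zeta-S_k$ and $c=k\bar\zeta/2$.

Within a block, $\min\{0,\min Q_t\}$ falls by at most $\Gamma_{kL,(k+1)L}$. Put $\varepsilon=\bar\zeta/(4L)$. Using also the upper bound of Section 3.1, we obtain a constant $C_0$ such that, for all $t\ge L$,

$$\mathrm E\|\Phi_{0,t}(0)\|\le C_0,\qquad\mathrm E\min\Phi_{0,t}(-\varepsilon t)\ge-C_0.\tag{3.7}$$

For fixed $x$, the function $f_t(a)=\mathrm E\,\Phi_{0,t}(a)(x)$ is nondecreasing and concave. For $0\le a\le\varepsilon t$, concavity and (3.7) give

$$f_t(a)-f_t(0)\le f_t(0)-f_t(-a)\le\frac{2C_0a}{\varepsilon t}.$$

Taking $a=\|Q\|$ and using monotonicity, we find that

$$\mathrm E\|\Phi_{0,t}(Q)-\Phi_{0,t}(0)\|\to0\qquad\text{for every }Q.\tag{3.8}$$

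The chain is Feller, and by (3.7) its laws from $Q_0=0$ are tight. A weak limit of their Cesàro averages is an invariant law $\pi_\gamma$, and it has finite mean.

The expectation in (3.8) is at most $\|Q\|$. By dominated convergence, its integral against $\pi_\gamma$ tends to zero. Hence the law of $\Phi_{0,t}(0)$ converges to $\pi_\gamma$ in the Wasserstein-1 distance. By (3.8), the same is true from every initial vector, which also proves uniqueness. □

### 3.3 Positive Drift for Small Stepsizes

**Proposition 3.2.** *If $\gamma\log A<H(\lambda,h)$, then $\chi_\gamma>0$, and*

$$\int e^{-\lambda(Q(i,u)-h(i))/\gamma}\,d\pi_\gamma\le1,\qquad(i,u)\in R.\tag{3.9}$$

*Proof.* Put $\psi_t(i,u)=e^{-\lambda(Q_t(i,u)-h(i))/\gamma}$. Suppose that $x=(i,u)$ is updated from the sample $(j,\hat g)$, and let $c=\hat g+h(j)-h(i)$. Then

$$\psi_{t+1}(x)=e^{-\lambda c}\,\psi_t(x)^{1-\gamma}\Big(\max_v\psi_t(j,v)\Big)^\gamma.$$

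Suppose that all entries of $\psi_t$ have mean at most $z$. For each fixed $j$, Hölder's inequality gives

$$\mathrm E\Big[\psi_t(x)^{1-\gamma}\Big(\sum_v\psi_t(j,v)\Big)^\gamma\Big]\le A^\gamma z.$$

The sample, the event $\{x\in Y_t\}$ and $Q_t$ are independent. Therefore

$$\mathrm E\,\psi_{t+1}(x)\le\big(1-r(x)+r(x)A^\gamma e^{-H(\lambda,h)}\big)z,\tag{3.10}$$

and the factor in parentheses is less than 1.

Apply (3.10) to the iteration on an end component $C$, where $\psi_t=0$ outside $C$. Then $\mathrm E\,\psi_t(x)$ decays geometrically. By Jensen's inequality $\mathrm E\,Q_t(x)$ grows at least linearly, so $\chi(C)>0$. Lemma 3.3 gives $\chi_\gamma>0$.

Now apply (3.10) to the full iteration, started from $Q_0(i,u)=h(i)$. Since $\psi_t(0,0)=1$, induction gives $\mathrm E\,\psi_t(x)\le1$ for all $t$. Proposition 3.1 and Fatou's lemma give (3.9). □

### 3.4 Comparison of Two Stepsizes

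Fix $0<\gamma'<\gamma<1$. Primes will indicate the stepsize $\gamma'$. We prove the following result in three steps.

**Proposition 3.3.** *If $C$ is an end component and $\chi_{\gamma'}(C)\le0$, then $\chi_\gamma(C)<0$.*

A small step is the average of a large step and no step. Concavity turns this observation into a weak comparison. To make it strict, we show that near equality over a block of time forces a single stationary policy to be nearly optimal throughout the block. Lemma 3.3 rules this out on long blocks, because stationary policies have positive drift.

#### 3.4.1 A thinned iteration

Put $q=\gamma'/\gamma$. Then $\Phi'_t=(1-q)\,\mathrm{Id}+q\,\Phi_t$.

Define $\tilde Q_t$ by tossing an independent coin at each time. With probability $q$ we apply $\Phi_t$, and otherwise we do nothing. Thus $\tilde Q_t$ has the law of the $\gamma$-iterate at an independent $\mathrm{Binomial}(t,q)$ time.

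Let $\mathcal G$ be the $\sigma$-field of all samples and update sets. If $\tilde Q_0=Q'_0$, then concavity, monotonicity and induction give

$$\mathrm E[\tilde Q_t\mid\mathcal G]\le Q'_t.\tag{3.11}$$

This holds for the full iteration and for the iteration on $C$. In the rest of Section 3.4, all iterations are on $C$, and all controls are restricted to $C$.

#### 3.4.2 The gain over one block

For a stationary deterministic policy $\mu$, let $\Phi^{\prime\mu}_t$ be the $\gamma'$-update on $C$ with $Q(j,\mu(j))$ in place of the minimum. Define

$$\Delta_{0,L}=\min_\mu\min\Phi^{\prime\mu}_{0,L}(0)-\max\Phi'_{0,L}(0).$$

**Lemma 3.4.** *Let $\beta'=\min\{\gamma',1-\gamma'\}$ and $\kappa=((1-q)\beta')^L/L$. If $\tilde Q_0=Q'_0=Q$, then*

$$\mathrm E[\tilde Q_L\mid\mathcal G]\le\Phi'_{0,L}(Q)-\kappa\big(\Delta_{0,L}-\operatorname{sp}(Q)\big).$$

*Proof.* Fix the samples, the update sets and a pair $x\in C$. Expectations in this proof are over the coins only.

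(1) *The expected suboptimality of a control cannot decay quickly.* Let $X_s=\mathrm E\,\tilde Q_s$ and

$$e_s(j,v)=\mathrm E\Big[\tilde Q_s(j,v)-\min_w\tilde Q_s(j,w)\Big]\ge0.$$

For $s\le s'\le L$, all steps from $s$ to $s'-1$ are skipped with probability at least $(1-q)^L$, independently of $\tilde Q_s$. Hence

$$e_s(j,v)\le(1-q)^{-L}e_{s'}(j,v).\tag{3.12}$$

(2) *A backward representation.* Let $\nu=(\nu_0,\dots,\nu_{L-1})$ be a sequence of deterministic policies. Let $Q^\nu_s$ be the $\gamma'$-iteration from $Q$ that uses $\nu_s$ in place of the minimum at step $s$. This step is affine. Its linear part $P^\nu_s$ is a stochastic matrix with positive diagonal, and its nonzero entries are at least $\beta'$.

For $y\in Y_s$, with $j=j_s^y$ and any control $v$ at $j$,

$$X_{s+1}(y)=(1-\gamma')X_s(y)+\gamma'\big(\hat g_s^y+X_s(j,v)-e_s(j,v)\big).$$

Let $w^\nu_L$ be the unit mass at $x$, and put $w^\nu_s=w^\nu_{s+1}P^\nu_s$. Subtracting the recursions for $Q^\nu_s$ and $X_s$, we obtain

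$$\mathcal R(\nu):=Q^\nu_L(x)-X_L(x)=\gamma'\sum_{s<L}\sum_{y\in Y_s}w^\nu_{s+1}(y)\,e_s\big(j_s^y,\nu_s(j_s^y)\big).\tag{3.13}$$

All terms are nonnegative. Because the diagonals are positive, the support of $w^\nu_s$ can only grow as $s$ decreases.

(3) *A stationary policy.* Let $\nu^*_s$ be greedy for $Q'_s$, so that $Q^{\nu^*}_s=Q'_s$. Call $(s,j)$ *active* if $j=j_s^y$ for some $y\in Y_s$ with $w^{\nu^*}_{s+1}(y)>0$. Every nonzero coefficient $\gamma'w^{\nu^*}_{s+1}(y)$ is at least $(\beta')^L$. So (3.13) gives

$$e_s(j,\nu^*_s(j))\le(\beta')^{-L}\mathcal R(\nu^*)\qquad\text{for active }(s,j).\tag{3.14}$$

If $(s,j)$ is active for some $s$, let $s(j)$ be the largest such $s$, and put $\mu(j)=\nu^*_{s(j)}(j)$. Define $\mu$ arbitrarily at the other states.

We claim that $\operatorname{supp}w^\mu_s\subset\operatorname{supp}w^{\nu^*}_s$ for every $s$. This is true for $s=L$; assume it for $s+1$. A new point of $\operatorname{supp}w^\mu_s$ has the form $(j,\mu(j))$, where $j=j_s^y$, $y\in Y_s$ and $w^\mu_{s+1}(y)>0$. Then $(s,j)$ is active, so $s\le s(j)$. Consequently

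$$(j,\mu(j))\in\operatorname{supp}w^{\nu^*}_{s(j)}\subset\operatorname{supp}w^{\nu^*}_s,$$

which proves the claim.

Thus only active $(s,j)$ contribute to $\mathcal R(\mu)$. For each of them, (3.12) with $s'=s(j)$ and (3.14) give

$$e_s(j,\mu(j))\le((1-q)\beta')^{-L}\mathcal R(\nu^*).$$

The coefficients in (3.13) sum to at most $L$. Hence $\kappa\mathcal R(\mu)\le\mathcal R(\nu^*)$. Since $X_L(x)\le Q'_L(x)$, we conclude that

$$Q'_L(x)-X_L(x)\ge\kappa\big(Q^\mu_L(x)-Q'_L(x)\big)\ge\kappa\big(\Delta_{0,L}-\operatorname{sp}(Q)\big).$$

The last inequality holds because both iterations are monotone and commute with the addition of constants. □

#### 3.4.3 Accumulating the gains

*Proof of Proposition 3.3.* We first show that $\mathrm E\,\Delta_{0,L}\to\infty$.

Fix $\mu$, and let $K_\mu$ be the set of pairs $(j,\mu(j))$. It is closed, so its drift is finite, and the drift is positive by Lemma 3.3. On $K_\mu$, the sequence $\Phi^{\prime\mu}_{0,t}(0)$ is the iteration restricted to $K_\mu$. Let $z_t$ be its minimum there.

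For $x\in C\setminus K_\mu$, the entry at $x$ satisfies the hypothesis of Lemma 3.2 with $K=\{x\}$ and these $z_t$. Also $\chi_{\gamma'}(\{x\})>0$, by Lemma 3.3. As there are finitely many $\mu$ and $x$, there is a constant $a>0$ such that

$$\liminf_L\ L^{-1}\min_\mu\min\Phi^{\prime\mu}_{0,L}(0)\ge a\qquad\text{w.p.1}.$$

These variables are bounded below by $-\Gamma'_{0,L}/L$, which converges w.p.1 and in mean. Fatou's lemma therefore gives the same lower bound for their expectations. On the other hand, $L^{-1}\mathrm E\max\Phi'_{0,L}(0)\to\chi_{\gamma'}(C)\le0$. Hence $\mathrm E\,\Delta_{0,L}\to\infty$.

Start $\tilde Q_t$ and $Q'_t$ at zero. By (3.5), $D=\sup_t\mathrm E\operatorname{sp}(\tilde Q_t)$ is finite, and it does not depend on $L$. Fix $L$ with $\mathrm E\,\Delta_{0,L}>D$. Put

$$Z_k=\mathrm E[\tilde Q_{kL}\mid\mathcal G],\qquad\xi_k=\kappa\Big(\Delta_{kL,(k+1)L}-\mathrm E[\operatorname{sp}(\tilde Q_{kL})\mid\mathcal G]\Big).$$

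Apply Lemma 3.4 to the $k$th block, conditionally on the earlier coins. Then average over those coins and use concavity. The result is

$$Z_{k+1}\le\Phi'_{kL,(k+1)L}(Z_k)-\xi_k.$$

By induction, $Z_k\le Q'_{kL}-\sum_{l<k}\xi_l$. Taking expectations, dividing by $kL$ and letting $k\to\infty$, we obtain

$$q\,\chi_\gamma(C)\le\chi_{\gamma'}(C)-\frac{\kappa}{L}\big(\mathrm E\,\Delta_{0,L}-D\big)<0.\qquad\square$$

### 3.5 The Critical Stepsize

*Proof of Theorems 3.1 and 3.2(a).* Define

$$\gamma_c=\sup\{\gamma\in(0,1):\chi_\gamma>0\}.$$

Proposition 3.2 and Lemma 2.1 give $\gamma_c\ge\min\{1,I/\log A\}>0$.

By Lemma 3.3 and Proposition 3.3, $\chi_{\gamma'}\le0$ implies $\chi_\gamma<0$ for every $\gamma\in(\gamma',1)$. Hence $\chi_\gamma>0$ below $\gamma_c$, and $\chi_\gamma<0$ above it. Proposition 3.1 now proves parts (a) and (b) of Theorem 3.1. Markov's inequality applied to (3.9) completes Theorem 3.2(a).

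Let $f$ be as in Theorem 3.1(c). By (3.11) and Jensen's inequality, $\mathrm Ef(\tilde Q_t)\le\mathrm Ef(Q'_t)$. Letting $t\to\infty$ gives the asserted ordering. In particular, the mean of $\pi_\gamma$ is nonincreasing in $\gamma$.

Jensen's inequality also gives

$$\mathrm E\,Q_{t+1}(x)\le(1-\gamma r(x))\,\mathrm E\,Q_t(x)+\gamma r(x)\,(F\,\mathrm EQ_t)(x).$$

Starting from $Q^*$, we conclude that the mean of $\pi_\gamma$ is at most $Q^*$.

For the opposite bound, take $h_\eta$ and $\lambda$ from Lemma 2.1. For small $\gamma$, (3.9) and Jensen's inequality give

$$\int\min_vQ(j,v)\,d\pi_\gamma\ge h_\eta(j)-\frac{\gamma\log A}{\lambda}.$$

Invariance gives $\int Q\,d\pi_\gamma=\int FQ\,d\pi_\gamma$. Letting $\gamma\to0$ and then $\eta\to0$ shows that the mean tends to $Q^*$. □

### 3.6 Boundedness along a Trajectory

*Proof of Theorem 3.3.* By (3.1), we can choose $\lambda$ and $h$ so that

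$$\rho:=b^{-\gamma/(1-\gamma)}e^{-H(\lambda,h)}<1.$$

Put $\theta=\lambda(1-\gamma)/\gamma$ and $\psi_t(i,u)=e^{-\theta(Q_t(i,u)-h(i))}$. We use a potential in which the current pair has reduced weight:

$$M_t=\sum_{x\in R}\psi_t(x)-\gamma\,\psi_t(x_t)\ \ge\ (1-\gamma)\sum_{x\in R}\psi_t(x).$$

Write $x_t=(i_t,u_t)$, $y_t=(j_t,v_t)$ and $c_t=\hat g_t+h(j_t)-h(i_t)$. The weighted arithmetic–geometric mean inequality gives

$$\begin{aligned}\psi_{t+1}(x_t)&=\big[b^{-\gamma/(1-\gamma)}e^{-\lambda c_t}\psi_t(x_t)\big]^{1-\gamma}\big[b\,\psi_t(y_t)\big]^\gamma\\&\le(1-\gamma)\,b^{-\gamma/(1-\gamma)}e^{-\lambda c_t}\psi_t(x_t)+\gamma b\,\psi_t(y_t).\end{aligned}\tag{3.15}$$

Only one entry changes at each step, so

$$M_{t+1}-M_t=\psi_{t+1}(x_t)-(1-\gamma)\psi_t(x_t)-\gamma\,\psi_{t+1}(x_{t+1}).\tag{3.16}$$

If $j_t\ne0$, then $y_t\ne x_t$, because there are no self-transitions. Thus $\psi_{t+1}(y_t)=\psi_t(y_t)$. Given the transition and $v_t$, the term $\gamma\psi_{t+1}(x_{t+1})$ therefore has mean at least $\gamma b\,\psi_t(y_t)$. It cancels the last term of (3.15). If $j_t=0$, that last term is at most $\gamma$.

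Let $\mathcal F_t$ be the history up to and including the choice of $x_t$. We have shown that

$$\mathrm E[M_{t+1}\mid\mathcal F_t]\le M_t-(1-\gamma)(1-\rho)\psi_t(x_t)+\gamma.\tag{3.17}$$

(a) By (3.17), $\mathrm EM_t\le\mathrm EM_0+t$. Markov's inequality and the Borel–Cantelli lemma give $M_t\le t^3$ eventually, w.p.1. Hence $\min Q_t\ge-(4/\theta)\log t$ eventually. The argument did not use the fact that $v_t$ is greedy. So it applies to SARSA with $b=1$, for which (3.1) always holds.

(b) From any pair, the trajectory can reach the goal, restart, and then use any prescribed possible transition. Thus there are $\ell$ and $p_0>0$ such that, given $\mathcal F_t$, the interval $[t,t+\ell)$ is complete with probability at least $p_0$. By (3.3), $\mathrm E(\max Q_t)^+$ is bounded.

On a complete interval every pair is visited, and its entry is unchanged until the first visit. On that event, $\sum_{t\le s<t+\ell}\psi_s(x_s)\ge M_t$. Summing (3.17), we get

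$$\mathrm EM_{t+\ell}\le\big(1-(1-\gamma)(1-\rho)p_0\big)\mathrm EM_t+\ell.$$

So $\mathrm EM_t$ is bounded. This bounds the means of the negative parts of all entries. □

**Remark 3.1.** With self-transitions, the conclusions of Theorem 3.3 for Q-learning still hold for all sufficiently small $\gamma$.

The only new case is $y_t=x_t$. Averaged over the next control, (3.16) is then at most

$$\big[(1-\gamma b)e^{-\lambda(1-\gamma)\hat g_t}-(1-\gamma)\big]\psi_t(x_t).$$

The inequality used in (3.15) gives $1-\gamma b\le(1-\gamma)b^{-\gamma/(1-\gamma)}$. Whether a self-transition would give $y_t=x_t$ is determined by $\mathcal F_t$.

Hence (3.17) holds once $H(\lambda,h)$ is replaced by the smaller of two values. One is the original value, and the other is computed with the self-transition costs multiplied by $1-\gamma$. If $H(\lambda,h)>0$, the resulting $\rho$ is less than 1 for small $\gamma$, by dominated convergence.

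## 4 Illustrative Examples

Both sharpness results use a unit cost with a rare large rebate. Fix $I_0>0$ and $\alpha>1$, and choose $I_0<\lambda<\lambda'<\alpha I_0$. For a large real number $N$, let

$$\delta=\frac{\log N}{N},\qquad G=\frac{\log(1/\delta)}{\lambda'},\qquad\hat g=\begin{cases}1-G&\text{with probability }\delta,\\1&\text{otherwise.}\end{cases}\tag{4.1}$$

For large $N$,

$$\mathrm Ee^{-\lambda\hat g}\le e^{-\lambda}\big(1+\delta^{1-\lambda/\lambda'}\big)\le e^{-I_0}.$$

Suppose that every control either has this cost and stays in $S$, or moves to the goal at no cost. Taking $h=-I_0/\lambda$ on $S$ shows that $I\ge I_0$. By Lemma 2.1, Assumption 1.1 holds whenever a proper policy exists.

Finally, since $\alpha I_0/\lambda'>1$, there is a constant $a_0>0$ such that, for all large $N$,

$$\gamma=\frac{\alpha I_0}{\log N}\quad\Longrightarrow\quad\gamma G\ge1+a_0.\tag{4.2}$$

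### 4.1 One State

Consider one state with a free stopping control and $A-1$ self-loops. The loop costs are i.i.d., and all entries are updated at every step.

For the iteration on the loops, started at zero, we have $Q_t(u)=W_t(u)+Z_t$. Here $W_0=0$, $Z_0=0$, and

$$W_{t+1}(u)=(1-\gamma)W_t(u)+\gamma\hat g_t^u,\qquad Z_{t+1}=Z_t+\gamma\min_uW_t(u).$$

By Lemma 3.3,

$$\chi_\gamma=\gamma\,\mathrm E\min_uW(u),\tag{4.3}$$

where the $W(u)$ are independent copies of $\sum_{k\ge0}\gamma(1-\gamma)^k\hat g_k$.

Take two loops with normal costs of mean $\eta>0$ and variance $\sigma^2$. Then (4.3) gives

$$\frac{\chi_\gamma}{\gamma}=\eta-\sigma\sqrt{\frac{\gamma}{\pi(2-\gamma)}},\qquad\gamma_c=\min\Big\{1,\frac{2\pi\eta^2}{\sigma^2+\pi\eta^2}\Big\}.$$

For $\eta=0.1$ and $\sigma=1$, this is approximately $0.061$.

*Proof of Theorem 3.2(b).* Use the costs (4.1) with $N=A$, and take $\gamma$ as in (4.2). Each $W(u)$ is at most 1. It is at most $1-\gamma G$ if its most recent cost included the rebate. The probability that this happens for some loop is $1-(1-\delta)^{A-1}$, which tends to 1. By (4.2) and (4.3), $\chi_\gamma<0$ for large $A$. Hence $\gamma_c\le\alpha I_0/\log A$. □

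### 4.2 Two States

Each of the states 1 and 2 has two *continuing* controls, which lead to the other state and have a common cost distribution. State 1 also has a free stopping control, and every episode starts at state 1.

By a *move* we mean the use of a continuing control. Successive moves alternate between the two states, and stopping does not change the four continuing Q-factors. Let $\underline Q(i)$ and $\overline Q(i)$ be the smaller and the larger of the two continuing Q-factors at state $i$. The minimum in (2.3) at state $i$ is at most $\underline Q(i)$.

*Proof of Theorem 3.4(a).* The rule takes a uniformly random control with probability $\epsilon$, and the greedy control otherwise. Let the continuing costs be normal with mean $\eta=\epsilon\gamma/13$ and variance 1. Assumption 1.1 holds because $\eta>0$.

Suppose that move $k$ uses the pair $(i,u)$. Just before its update, define

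$$\Sigma_k=\text{(sum of the four continuing Q-factors)}-\gamma\underline Q(i),\qquad D_k=Q(i,u)-\underline Q(i).$$

Substitution of (2.3) gives

$$\Sigma_{k+1}-\Sigma_k\le\gamma(\hat g_k-D_k).$$

Condition on the history before the cost of move $k$ is drawn. After the update, the difference between the two continuing Q-factors at $i$ is normal with variance $\gamma^2$. Its absolute value is at least $\gamma/2$ with probability at least $1/2$. Move $k+2$ uses the larger of the two with conditional probability at least $\epsilon/3$. So $D_{k+2}\ge\gamma/2$ with conditional probability at least $\epsilon/6$.

Apply the martingale strong law to the even and the odd moves separately. It gives

$$\liminf_k\frac1k\sum_{l<k}D_l\ge\frac{\epsilon\gamma}{12}>\eta\qquad\text{w.p.1}.$$

Thus $\limsup_k\Sigma_k/k<0$. We have $\Sigma_k\ge(4-\gamma)\min Q$, and each step is a move with conditional probability at least $2\epsilon/3$. The assertion follows. □

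*Proof of Theorem 3.4(b).* Use the costs (4.1) with $N=1/b$. On each arrival at a state, toss an independent coin with probability $b$ of heads. On heads, take the greedy control. On tails, and at the start of an episode, take a continuing control with the larger Q-factor. This rule satisfies Assumption 2.2.

Define

$$Z=\max_{i=1,2}\max\{\underline Q(i),\ \overline Q(i)-1\}.$$

The target of every move, meaning the expression multiplied by $\gamma$ in (2.3), is at most $Z+1$. Hence updating the larger Q-factor cannot increase $Z$. Updating the smaller one increases $Z$ by at most $\gamma$.

Divide the moves into rounds containing $\lceil1/\delta\rceil+\lceil1/\gamma\rceil$ moves at each state. Let $\ell$ be the number of moves in a round. Then $b\ell\to0$ as $b\to0$.

Call a round *successful* if no coin shows heads and each state receives a rebate during its first $\lceil1/\delta\rceil$ moves. For small $b$, this has probability at least $(1-b\ell)(1-e^{-1})^2\ge1/3$.

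Let $z$ be the value of $Z$ at the start of a successful round. By (4.2), a rebate produces a Q-factor at most $z+1-\gamma G\le z-a_0$. After the first part of the round, both $\underline Q(1)$ and $\underline Q(2)$ are therefore at most $z-a_0$, and they remain so.

All later targets in the round are at most $z-a_0+1$. The excess of $\overline Q(i)$ over this level is initially at most $a_0$, and each move at $i$ multiplies it by at most $1-\gamma$. At the end of the round, $Z\le z-a_0/2$.

The change in $Z$ over any round is thus at most the number of heads, minus $a_0/2$ if the round is successful. After the first round these bounds are i.i.d. Their mean is at most $b\ell-a_0/6$, which is negative for small $b$. A round lasts between $\ell$ and $2\ell$ steps, and $\min Q_t\le Z$. The strong law of large numbers completes the proof. □
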